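\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the jumps and the collisions of the eigenvalues of a Hermitian L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
For an arbitrary Hermitian L\'evy process $X$, the number of eigenvalues shared by $X_t$ and $X_{t-}$ is computed, almost surely and for all $t$ at once. It is the degree of the greatest common divisor of two determinantal polynomials. If $\tr(\Theta X_1)$ has no atoms for each nonzero traceless Hermitian matrix $\Theta$, then every jump of $X$, whatever its rank, moves all the eigenvalues. Under the same condition, which allows singular distributions, the eigenvalues never collide at positive times, and they satisfy a Dyson equation with jumps from any initial matrix. For a class of processes started at zero that contains all the self-decomposable ones, degenerate or not, we give a necessary and sufficient condition on the L\'evy triplet for all the eigenvalues to jump whenever $X$ does.
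\end{abstract}

\section{Introduction}

Hermitian L\'evy processes are the dynamical counterpart of infinitely divisible random matrices, such as the models of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} for free infinitely divisible distributions. The basic example is Hermitian Brownian motion. Its eigenvalues stay apart at all positive times and solve Dyson's equation \cite{Dy}, \cite[Sec.~4.3]{AGZ},
\begin{equation}\label{dyson}
d\lambda_i(t)=d\beta_i(t)+\sum_{j\ne i}\frac{dt}{\lambda_i(t)-\lambda_j(t)},
\end{equation}
driven by independent Brownian motions $\beta_i$. Collisions of eigenvalues have since been studied for many Gaussian matrix processes; see \cite{JN}, \cite{SXY} and the survey \cite{SYY}.

Processes with jumps were considered by P\'erez-Abreu and Rocha-Arteaga \cite{PR}. Their main result \cite[Theorem~12]{PR} says that all the eigenvalues of a $d\times d$ Hermitian L\'evy process $X$ jump at time $t$ under three hypotheses: $X$ has absolutely continuous distributions, $\Delta X_t=X_t-X_{t-}$ has rank one, and $X_t$ does not commute with $X_{t-}$. Their argument uses the work of Ran and Wojtylak \cite{RW} on generic rank one perturbations. They also give an analog of (\ref{dyson}), assuming that $X$ is locally bounded within an open set of matrices with simple spectrum \cite[Theorem~15]{PR}, and they leave open whether the eigenvalues can collide \cite[Remark~16(a)]{PR}. The equation was applied to free L\'evy processes in \cite{PPR}, again under absolute continuity. We know of no later extension of the theorem on simultaneous jumps.

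Our first aim is to remove all three hypotheses of that theorem. The triplet of $X$ determines a linear space $V$ of Hermitian matrices, and we show that the number of eigenvalues which survive a jump can be read from the polynomials
\[
P_B(x,A)=\det(x\I-B-A),\qquad x\in\R,\ A\in V,
\]
for $B=X_{t-}$ and $B=X_t$. This holds for every Hermitian L\'evy process. It follows that no eigenvalue survives any jump under the condition
\begin{itemize}
\item[$\mathbf C$:] \emph{for every Hermitian $\Theta\neq0$ with $\tr\Theta=0$, the law of $\tr(\Theta X_1)$ has no atoms.}
\end{itemize}
This condition is strictly weaker than absolute continuity, and it can be checked directly on the triplet. Some condition is needed, since rank one and noncommutativity alone do not force simultaneous jumps (Example \ref{arrow}).

Our second aim is to solve the collision problem of \cite{PR}. Under condition $\mathbf C$, we prove that almost surely $X_t$ and $X_{t-}$ have simple spectrum for all $t>0$. Thus at each jump time the $2d$ eigenvalues of these two matrices are all different. The equation for the eigenvalues then holds without the local boundedness assumption, which no process started at zero can satisfy.

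The paper is arranged as follows. Section 2 defines $V$ and shows that the motion of $X$ along $V$ spends no time in algebraic hypersurfaces. Section 3 contains the main result, Theorem \ref{main}. When $X_0=0$ and the L\'evy measure is carried by $V$, it shows that all the eigenvalues jump at every jump of $X$ if and only if the L\'evy measure vanishes on at most $d$ explicit subspaces. For a class of processes with rank one jumps and no Gaussian part, this criterion reduces to irreducibility. Section 4 treats collisions and the extension of (\ref{dyson}). Its main step is that a L\'evy process in $\R^N$ whose one-dimensional projections have no atoms does not hit a given semialgebraic set of codimension three.

\section{Preliminaries on L\'evy processes and algebraic sets}

Fix $d\ge2$. We write $\Hd$ for the real Euclidean space of $d\times d$ Hermitian matrices, with $\langle A,B\rangle=\tr(AB)$, and $\lambda_1(A)\ge\dots\ge\lambda_d(A)$ for the eigenvalues of $A$. Throughout, $X_0\in\Hd$ is nonrandom, and $X-X_0$ is a c\`adl\`ag L\'evy process in $\Hd$ with Gaussian covariance operator $\A$ and L\'evy measure $\nu$. We put $\lambda_i(t)=\lambda_i(X_t)$.

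\subsection{A decomposition of the process}

We call a L\'evy process $Y$ in a Euclidean space \emph{diffuse} if, for each $\theta\ne0$, the real process $\langle\theta,Y\rangle$ has a nonzero Gaussian part or an infinite L\'evy measure. By Doeblin's theorem \cite[Theorem~27.4]{Sa}, this is equivalent to $\langle\theta,Y_t\rangle$ having no atoms for each $\theta\neq0$ and for one, or for all, $t>0$. So condition $\mathbf C$ means that the traceless part of $X$ is diffuse in the space of traceless matrices. It holds if $X_1$ is absolutely continuous. It also holds if the $d^2$ real coordinates of $X$ are independent L\'evy processes with continuous singular laws, as in \cite[Section~27]{Sa}.

Consider the linear subspaces of $\Hd$ that contain the range of $\A$ and whose set complement has finite $\nu$-measure. This family is closed under finite intersections, so it has a smallest member $W$. We have $\Theta\perp W$ if and only if $\A\Theta=0$ and $\nu\{H:\langle\Theta,H\rangle\ne0\}<\infty$. Therefore
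\begin{equation}\label{condC}
\mathbf C\quad\Longleftrightarrow\quad W+\R\I=\Hd .
\end{equation}

Let $Z$ be the compound Poisson process formed by the jumps of $X$ outside $W$. The projection of $X-X_0-Z$ on $W^\perp$ has no jumps and no Gaussian part. Hence
\begin{equation}\label{dec}
X_t=X_0+tb+Y_t+Z_t,
\end{equation}
where $b\in W^\perp$ is nonrandom and $Y$ is a L\'evy process in $W$ independent of $Z$. The minimality of $W$ makes $Y$ diffuse in $W$. We define
\[
V=W+\R b .
\]
Between two consecutive jumps of $Z$, the process $X$ stays in one coset of $V$.

Some statements below assume that $\nu(V^c)=0$ or that $\nu(W^c)=0$. Both hold whenever $\nu$ has a polar decomposition whose radial components have infinite mass, because the measure of the cone $W^c$ is then $0$ or $\infty$. This covers all self-decomposable processes and all processes satisfying condition $\mathbf D$ of \cite{PR}, with no nondegeneracy requirement.

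\subsection{Algebraic sets are not charged}

A real algebraic set is a finite union of irreducible ones, and a proper algebraic subset of an irreducible one has smaller dimension \cite[Section~2.8]{BCR}. The proof below uses a minimal dimension argument, familiar from Furstenberg's work on stationary measures \cite{Fu}. Related zero-one laws for L\'evy chaos are in \cite{RS}.

\begin{proposition}\label{nocharge}
Let $f$ be a nonzero polynomial on $V$. Then $\PP(f(tb+Y_t)=0)=0$ for all but finitely many $t>0$.
\end{proposition}

\begin{proof}
The polynomial $f(tb+\cdot)$ vanishes identically on $W$ for at most finitely many $t$. So it suffices to show that the law $\mu_t$ of $Y_t$ charges no proper algebraic subset of $W$, for any $t>0$.

Suppose otherwise. Among all pairs $(S,t)$ with $S\ne W$ irreducible, $t>0$ and $\mu_t(S)>0$, choose one with $\dim S$ minimal. Two distinct translates of $S$ meet in a set of smaller dimension, which is $\mu_{t/2}$-null. Hence only countably many distinct translates have positive $\mu_{t/2}$-measure.

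The group $G=\{y\in W:S+y=S\}$ is a linear subspace, since a polynomial that vanishes on $a+\mathbb Zy$ vanishes on $a+\R y$. Also $G\ne W$, because $\varnothing\ne S\ne W$. From
\[
0<\mu_t(S)=\int\mu_{t/2}(S-y)\,\mu_{t/2}(dy)
\]
we see that $\mu_{t/2}$ charges a countable union of cosets of $G$. Then $\langle\theta,Y_{t/2}\rangle$ has an atom for any nonzero $\theta\in W\cap G^\perp$. This contradicts the fact that $Y$ is diffuse.
\end{proof}

\section{Simultaneous jumps of the eigenvalues}

For $A,B\in\Hd$, let $c(A,B)$ be the number of their common eigenvalues, counted with multiplicity. This is the degree of the greatest common divisor of their characteristic polynomials. We say that $X$ has a \emph{partial jump} at $t$ if $\Delta X_t\ne0$ but $\Delta\lambda_i(t)=0$ for some $i$. At a partial jump, $c(X_{t-},X_t)>0$.

In the next two examples the jumps have rank one and $X_t$ does not commute with $X_{t-}$ at the jump times. In both, $\xi$ is a real L\'evy process with no Gaussian part and with infinite L\'evy measure.

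\begin{example}\label{arrow}
Let $\beta^1,\beta^2$ be Brownian motions, independent of each other and of $\xi$, and let
\[
X_t=\begin{pmatrix}\xi_t&\beta^1_t&\beta^2_t\\ \beta^1_t&0&0\\ \beta^2_t&0&0\end{pmatrix}.
\]
The characteristic polynomial is $x\,(x^2-\xi_tx-(\beta_t^1)^2-(\beta_t^2)^2)$. Thus $\lambda_2\equiv0$ and every jump is partial, although the matrices of $V$ have no nontrivial common invariant subspace.
\end{example}

\begin{example}\label{jacobi}
Let $X_t=tb+\xi_te_1e_1^*$, where $b$ is the adjacency matrix of the path with vertices $1,\dots,d$. The law of $X_t$ is carried by a line. Even so, every jump moves all $d$ eigenvalues, by Proposition \ref{rankone} below.
\end{example}

\subsection{Common eigenvalues along a subspace}

The polynomial $P_B(x,A)=\det(x\I-B-A)$ on $\R\times V$ is real, monic in $x$, and of total degree $d$. We factor over $\R$ and take all divisors to be monic in $x$. The total degree of such a divisor equals its degree in $x$. Put
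\[
g(B,H)=\deg\gcd(P_B,P_{B+H}),\qquad B,H\in\Hd.
\]
This number does not change when an element of $V$ is added to $B$.

Write $P_0=Q_1\cdots Q_r$ with irreducible factors, repeated according to multiplicity. They are homogeneous, because $P_0$ is. With $\partial_H$ the derivative in the variable $A$ along $H$, define
\[
L_j=\{H\in V:\partial_HQ_j\equiv0\},\qquad L=L_1\cup\dots\cup L_r .
\]
Each $L_j$ is a linear subspace. Note that a polynomial is invariant under the translation $A\mapsto A+H$ if and only if $\partial_H$ annihilates it.

\begin{lemma}\label{alg}
Let $B,H\in\Hd$.

(a) We have $c(B+A,B+H+A)\ge g(B,H)$ for all $A\in V$, with equality outside the zero set of a nonzero polynomial on $V$.

(b) If $V+\R\I=\Hd$ and $H\ne0$, then $g(B,H)=0$.

(c) If $H\in V$, then $g(0,H)=\sum_{j:\,H\in L_j}\deg Q_j$.

(d) There is $\varepsilon(B)>0$ such that $g(B,H)=0$ whenever $H\in V\setminus L$ and $\|H\|<\varepsilon(B)$.
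\end{lemma}

\begin{proof}
(a) Write $P_B=GR$ and $P_{B+H}=GR'$ with $R,R'$ coprime. The inequality is clear. Equality holds where the resultant of $R$ and $R'$ with respect to $x$ does not vanish. By Gauss's lemma, this resultant is a nonzero polynomial on $V$.

(b) The determinant is irreducible on the complex matrices, and hence on their real form $\Hd$. The affine map $(x,A)\mapsto x\I-B-A$ is onto $\Hd$, so $P_B$ is irreducible, and so is $P_{B+H}$. If $g(B,H)>0$ they are equal. Then $B+A$ and $B+H+A$ have the same trace and the same norm for every $A\in V$. This gives $H\perp\I$ and $H\perp V$, so $H=0$.

(c) The irreducible factors of $P_H$ are the polynomials $Q_j(x,A+H)$. The homogeneous part of top degree of $Q_j(x,A+H)$ is $Q_j(x,A)$. So this factor can equal $Q_k$ only if $Q_k=Q_j$, and it does so exactly when $H\in L_j$.

(d) Let $R_1,\dots,R_m$ be the distinct irreducible factors of $P_B$. By continuity, there is $\varepsilon(B)>0$ such that the polynomials $R_i(x,A+H)$ and $R_k(x,A)$ differ whenever $i\ne k$, $H\in V$ and $\|H\|<\varepsilon(B)$. If $g(B,H)>0$ for such an $H\neq0$, then $\partial_HR_i\equiv0$ for some $i$.

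The top degree part of $R_i$ is then annihilated by $\partial_H$ too. It divides the top degree part of $P_B$, which is $P_0$, so it is a nonempty product of some of the $Q_j$. Choose a basis of $V$ containing $H$. The product does not involve the coordinate along $H$, so neither do its factors. Thus $H\in L$.
\end{proof}

A common eigenvalue may have different labels before and after a jump. The next lemma gives a situation where the label is kept.

\begin{lemma}\label{label}
There is an open cone $O\subset V$, the complement of the zero set of a nonzero polynomial, with the following property. If $H\in L$ and the segment $[A,A+H]$ lies in $O$, then $\lambda_i(A+H)=\lambda_i(A)$ for some $i$.
\end{lemma}

\begin{proof}
Let $Q$ be the product of the distinct $Q_j$. Its discriminant with respect to $x$ is a nonzero homogeneous polynomial on $V$. Let $O$ be the set where it does not vanish.

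The distinct eigenvalues of $A+sH$, $0\le s\le1$, are the roots of $Q(\cdot,A+sH)$, and so they are continuous functions of $s$ that never meet. By connectedness, two continuous choices of an eigenvalue of $A+sH$ that agree at $s=0$ agree on $[0,1]$. If $H\in L_j$, a root $\lambda_i(A)$ of $Q_j(\cdot,A)$ is an eigenvalue of $A+sH$ for every $s$. It therefore equals $\lambda_i(A+sH)$ on $[0,1]$.
\end{proof}

\subsection{Jumps of arbitrary rank}

We can now state the main theorem. Part (b) contains \cite[Theorem~12]{PR}.

\begin{theorem}\label{main}
Let $X$ be any $d\times d$ Hermitian L\'evy process.

(a) Almost surely, for all $t>0$,
\[
c(X_{t-},X_t)=\deg\gcd(P_{X_{t-}},P_{X_t}).
\]

(b) Assume condition $\mathbf C$. Almost surely, at every jump time $t$ of $X$, the spectra of $X_t$ and $X_{t-}$ are disjoint. In particular $\Delta\lambda_i(t)\ne0$ for all $i$.

(c) Assume that $X_0=0$ and $\nu(V^c)=0$. Almost surely, for all $t>0$,
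\begin{equation}\label{count}
c(X_{t-},X_t)=\sum_{j:\,\Delta X_t\in L_j}\deg Q_j .
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] almost surely, all the eigenvalues jump at every jump time of $X$;
\item[(ii)] almost surely, $X_t$ and $X_{t-}$ have disjoint spectra at every jump time;
\item[(iii)] $\nu(L_j)=0$ for $j=1,\dots,r$.
\end{itemize}

(d) Assume only that $X_0=0$. If $\nu(L)<\infty$, then almost surely each bounded interval contains finitely many partial jumps. If $\nu(L)=\infty$, then almost surely each interval $(0,\varepsilon)$ contains infinitely many.
\end{theorem}

\begin{proof}
(a) Both sides equal $d$ when $\Delta X_t=0$. By Lemma \ref{alg}(a), $g(B,H)$ is the minimum of $c(B+A,B+H+A)$ over any countable dense set of $A\in V$. Hence $g$ is a Borel function, and $\mathcal N=\{(B,H):c(B,B+H)\ne g(B,H)\}$ is a Borel set. The compensation formula gives
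\begin{equation}\label{comp}
\E\sum_{t:\,\Delta X_t\ne0}1_{\mathcal N}(X_{t-},\Delta X_t)=\int\nu(dH)\int_0^\infty\PP\big((X_t,H)\in\mathcal N\big)\,dt .
\end{equation}
Fix $H$ and put $p(t,z)=\PP((X_0+z+tb+Y_t,H)\in\mathcal N)$. Lemma \ref{alg}(a) with $B=X_0+z$ and Proposition \ref{nocharge} show that, for each $z$, $p(t,z)=0$ for almost every $t$. By Fubini's theorem, $\E p(t,Z_1)=0$ for almost every $t$. As $Z$ is compound Poisson, the laws of $Z_t$ and $Z_1$ have the same null sets. So, by (\ref{dec}),
\[
\PP((X_t,H)\in\mathcal N)=\E p(t,Z_t)=0
\]
for almost every $t$, and (\ref{comp}) vanishes.

(b) Combine (a), (\ref{condC}) and Lemma \ref{alg}(b).

(c) Here $X$ takes its values in $V$, so $g(X_{t-},\Delta X_t)=g(0,\Delta X_t)$. Formula (\ref{count}) follows from (a) and Lemma \ref{alg}(c). It shows that (iii) implies (ii), and clearly (ii) implies (i).

Suppose now that $\nu(L)>0$. By Proposition \ref{nocharge} and $\PP(Z_s=0)>0$, there is $s>0$ with $\PP(X_s\in O)>0$. Choose $A\in O$ in the support of $X_s$, and $\rho>0$ such that $O$ contains the open ball of center $A$ and radius $2\rho$. Since $O$ is a cone, it contains the open ball of center $nA$ and radius $2n\rho$ for every integer $n\geq1$. Independence and stationarity of the increments give
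\[
\PP(\|X_{ns}-nA\|<n\rho)\ge\PP(\|X_s-A\|<\rho)^n>0 .
\]
For large $n$, there is also positive probability that $\sup_{u\le1}\|X_{ns+u}-X_{ns}\|<n\rho$ and that $X$ makes a jump belonging to $L$ during $(ns,ns+1]$. The two events are independent. When both occur, the segment joining the endpoints of that jump lies in $O$, and the jump is partial by Lemma \ref{label}. Thus (i) fails.

(d) Consider a bounded interval on which $Z$ is constant, so that $X$ stays in one coset $B+V$. By (a) and Lemma \ref{alg}(d), a partial jump inside this interval either belongs to $L$ or has norm at least $\varepsilon(B)$. If $\nu(L)<\infty$, there are finitely many such jumps. As $Z$ has finitely many jumps in bounded time, the first assertion follows.

Let $\nu(L)=\infty$. Almost surely, every open interval contains infinitely many jumps belonging to $L$. By Proposition \ref{nocharge}, there are nonrandom times $s_k\downarrow0$ with $s_kb+Y_{s_k}\in O$ almost surely. For large $k$ we have $Z_{s_k}=0$, so $X_{s_k}\in O$. By right continuity, $X$ stays in a ball contained in $O$ for some time after $s_k$. By Lemma \ref{label}, all its jumps belonging to $L$ during that time are partial.
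\end{proof}

\begin{remark}
(a) If $H\in L_j$, then $Q_j(x,H)=Q_j(x,0)=x^{\deg Q_j}$. Under the hypotheses of Theorem \ref{main}(c), formula (\ref{count}) therefore gives
\[
c(X_{t-},X_t)\le d-\operatorname{rank}\Delta X_t .
\]
In particular, $X$ and its vector of eigenvalues then have the same jump times.

(b) The hypothesis $\nu(V^c)=0$ cannot be dropped from Theorem \ref{main}(c). If $X$ is a Poisson process multiplied by $\operatorname{diag}(1,2)$, then $V=\{0\}$ and (iii) holds, but the eigenvalue $2$ survives the second jump.
\end{remark}

\subsection{Jumps of rank one}

For rank one jumps and no Gaussian part, the factorization of $P_0$ has a geometric meaning. The following result is in the spirit of the theorems of Jak\v si\'c and Last \cite{JL} on cyclic subspaces of Anderson type Hamiltonians, which concern orthonormal vectors and absolutely continuous coefficients. Example \ref{arrow} shows that it can fail when $\A\ne0$.

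\begin{proposition}\label{rankone}
Assume that $X_0=0$, $\A=0$, $\nu(W^c)=0$, and that $\nu\ne0$ is carried by the matrices of rank one. For $u\in\C^d$, let $E(u)$ be the smallest subspace that contains $u$ and is invariant under every matrix of $V$. Almost surely, at each jump $\Delta X_t=\pm uu^*$,
\[
c(X_{t-},X_t)=d-\dim E(u).
\]
Properties (i)--(iii) of Theorem \ref{main} hold if and only if the matrices of $V$ have no common invariant subspace other than $\{0\}$ and $\C^d$.
\end{proposition}

\begin{proof}
By minimality, $W$ is spanned by its elements of rank one. Given $uu^*\in W$ with $u\ne0$, choose a basis $u_1u_1^*,\dots,u_mu_m^*$ of $W$ with $u_1=u$, and write
\[
P_0=\det\Big(x\I-s_0b-\sum_{k=1}^ms_ku_ku_k^*\Big).
\]
This polynomial has degree exactly one in each $s_k$ with $k\ge1$, so each of these variables occurs in exactly one irreducible factor. Let $Q$ be the factor containing $s_1$, and let $J$ be the set of $k\ge1$ for which $s_k$ occurs in $Q$. By (\ref{count}), we must show that $\deg Q=\dim E(u)$.

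Let $k\in J$ and $l\in\{1,\dots,m\}\setminus J$. At $s_0=1$, $s_1=\dots=s_m=0$ and large real $x$,
\[
0=\frac{\partial^2\log P_0}{\partial s_k\,\partial s_l}=-|u_l^*(x\I-b)^{-1}u_k|^2 .
\]
Expanding in powers of $1/x$, we find that $u_l$ is orthogonal to $E=\operatorname{span}\{b^nu_k:k\in J,\ n\ge0\}$. Hence $E$ and $E^\perp$ are invariant under $V$, and $P_0$ is the product of the determinants $P^E$ and $P^{E^\perp}$ of the two restrictions. The second does not involve $s_1$, so $P^E=QR$ for some polynomial $R$. Now $P^E$ does not involve the $s_l$ with $l\notin J$, $l\ge1$, and $P_0/Q$ does not involve the $s_k$ with $k\in J$. Thus $R=R(x,s_0)$.

Suppose that $R\ne1$, and let $x_0$ be a root of $R(\cdot,1)$. Put $G=\sum_{k\in J}u_ku_k^*$. For every real $\sigma$ there is a unit vector $v_\sigma\in E$ with $(b+\sigma G)v_\sigma=x_0v_\sigma$, and in particular $x_0$ is real. Since $b$ and $G$ are Hermitian, $(\sigma-\sigma')v_{\sigma'}^*Gv_\sigma=0$. The infinitely many vectors $G^{1/2}v_\sigma$ are thus pairwise orthogonal, so one of them is zero. The corresponding $v_\sigma$ is an eigenvector of $b$ orthogonal to all $u_k$, $k\in J$. It is then orthogonal to $E$, which is absurd.

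Therefore $P^E=Q$. As $Q$ is irreducible, $E$ has no nontrivial subspace invariant under $V$. So $E=E(u)$, and the formula is proved.

If $V$ has no nontrivial invariant subspace, the formula gives (ii). If it has one, say $F$, then $uu^*\in V$ forces $u\in F$ or $u\in F^\perp$. Hence $E(u)\ne\C^d$ at every jump, and (ii) fails.
\end{proof}

\section{Absence of collisions and the dynamics of the eigenvalues}

The matrices with a multiple eigenvalue form a set of codimension three. To show that $X$ avoids it we cannot use a density, and the small increments of $X$ may have very different sizes in different directions. We shall make the process isotropic at a given time scale by a linear map, and then apply a small ball estimate that is uniform over all such maps.

\subsection{A small ball estimate for semialgebraic sets}

We use the following theorem of Kurdyka and Parusi\'nski \cite[Section~1]{KP}; see also \cite[Section~3.1]{Va}.

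\begin{quote}
\emph{There is $M=M(m)$ such that every semialgebraic set in $\R^p\times\R^m$ is a finite union of semialgebraic sets whose fibers over all points of $\R^p$ are $M$-quasiconvex. That is, any two points $y,y'$ of such a fiber are joined in it by a piecewise smooth arc of length at most $M|y-y'|$.}
\end{quote}

Call $\Gamma\subset\R^m$ \emph{$\eta$-flat} if there is an orthogonal projection $\pi$ of rank three such that $|\pi(y-y')|\le\eta|y-y'|$ for all $y,y'\in\Gamma$.

\begin{lemma}\label{flat}
Let $S\subset\R^m$ be semialgebraic with $\dim S\le m-3$, and let $\eta>0$. There is $K=K(S,\eta)$ such that, for every invertible linear map $\Phi$, the set $\Phi S$ is covered by $K$ closed $\eta$-flat sets.
\end{lemma}

\begin{proof}
The set $S$ is a finite union of smooth semialgebraic submanifolds \cite[Section~2.9]{BCR}, so we may assume that it is one. Take a finite $(\eta/M)$-net, in operator norm, of the orthogonal projections of rank three. For $\pi$ in the net, consider the set of pairs $(\Phi,y)$ such that $y\in\Phi S$ and $|\pi v|\le(\eta/M)|v|$ for all $v$ tangent to $\Phi S$ at $y$. These sets are semialgebraic. Their fibers over $\Phi$ cover $\Phi S$, because each tangent space lies in the kernel of some orthogonal projection of rank three.

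Split each of these sets by the theorem above. Integrating $\pi$ along the arcs it provides, we see that all the resulting fibers are $\eta$-flat. So are their closures.
\end{proof}

The next lemma is an inequality of Littlewood--Offord type, and its proof uses Sperner's theorem as Erd\H os did \cite{Er}. For the probability that a random signed sum lies exactly on a variety, the corresponding exponent was obtained by Grebennikov and Kwan \cite{GK}. We need a bound for neighborhoods.

\begin{lemma}\label{LO}
Let $S$ be as in Lemma \ref{flat} and let $0<\delta<1$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ in $\R^m$, and suppose that $D=\zeta_1-\zeta_2$ satisfies
\begin{equation}\label{nondeg}
\E\frac{\langle w,D\rangle^2}{1+|D|^2}\ge2\delta^2\qquad\text{whenever }|w|=1 .
\end{equation}
Then, for every invertible linear map $\Phi$, every $r\ge0$ and every $k\ge1$,
\[
\PP\big(\dist(\zeta_1+\dots+\zeta_k,\Phi S)\le r\big)\le K(S,\delta)\,(1+r)^3k^{-3/2}.
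\]
\end{lemma}

\begin{proof}
Put $\eta=\delta^3/24$. By Lemma \ref{flat}, we may replace $\Phi S$ by a closed $\eta$-flat set $\Gamma$, with projection $\pi$.

\emph{Step 1: three directions transversal to $\Gamma$.} Cover the unit sphere by $K_0=K_0(m,\eta)$ Borel sets of diameter at most $\eta$, and put $p=\delta^2/K_0$. For each unit vector $w$, (\ref{nondeg}) shows that $\langle w,D\rangle^2\ge\delta^2(1+|D|^2)$ with probability at least $\delta^2$. Splitting this event according to the direction of $D$, we obtain a unit vector $v$ with
\[
|\langle w,v\rangle|\ge\delta,\qquad\PP(D\in\mathcal K(v))\ge p,\qquad\text{where }\ \mathcal K(v)=\Big\{a:|a|\ge\delta,\ \Big|\frac a{|a|}-v\Big|\le\eta\Big\}.
\]
Choose $v_1,v_2,v_3$ successively in this way, taking $w=w_i$ in the range of $\pi$ and orthogonal to $\pi v_j$ for $j<i$. The vectors $\pi v_i$ have length at most one and span a parallelepiped of volume at least $\delta^3$. The least singular value of the matrix they form is thus at least $\delta^3/3$, and
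\begin{equation}\label{transv}
\Big|\sum_{i=1}^3s_i\pi v_i\Big|\ge4\eta\sum_{i=1}^3|s_i|,\qquad s\in\R^3 .
\end{equation}

\emph{Step 2: reduction to random subsets.} Take an independent copy $(\zeta_j')$ of $(\zeta_j)$ and independent fair bits $\epsilon_j\in\{0,1\}$, and put $D_j=\zeta_j-\zeta_j'$. The sum in the lemma has the law of $\sum_{j\le k}(\zeta_j'+\epsilon_jD_j)$. Fix three disjoint blocks of $\lfloor k/3\rfloor$ indices. Let $\mathcal I_i$ be the set of $j$ in block $i$ with $D_j\in\mathcal K(v_i)$, and let $n_i=|\mathcal I_i|$.

Condition on all the $\zeta_j,\zeta_j'$ and on the bits with indices outside $\mathcal I_1\cup\mathcal I_2\cup\mathcal I_3$. The sum becomes
\[
z+\sum_{i=1}^3\sum_{j\in F_i}D_j,
\]
where $z$ is fixed and the $F_i$ are independent uniform subsets of the $\mathcal I_i$. By the theorems of Sperner and Dilworth, the subsets of $\mathcal I_i$ can be partitioned into $\binom{n_i}{\lfloor n_i/2\rfloor}\le2^{n_i}(n_i+1)^{-1/2}$ chains for inclusion.

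\emph{Step 3: counting in a product of chains.} Suppose that $(F_i)$ and $(F_i')$ lie in the same product of three chains, and that both give sums within distance $r$ of $\Gamma$. Let $h$ be the difference of the two sums, and put
\[
\ell_i=\sum_{j\in F_i\triangle F_i'}|D_j|,\qquad\ell=\ell_1+\ell_2+\ell_3 .
\]
Since $F_i$ and $F_i'$ are nested, $|h-\sum_i\pm\ell_iv_i|\le\eta\ell$ for suitable signs. Also $|h|\le\ell$. By (\ref{transv}) and flatness,
\[
3\eta\ell\le|\pi h|\le2r+\eta(|h|+2r)\le4r+\eta\ell .
\]
Hence $\ell\le2r/\eta$, and $|F_i\triangle F_i'|\le2r/(\eta\delta)$. So each product of chains contains at most $(1+2r/(\eta\delta))^3$ triples whose sum is within distance $r$ of $\Gamma$. The conditional probability is therefore at most
\[
\Big(1+\frac{2r}{\eta\delta}\Big)^3\prod_{i=1}^3(n_i+1)^{-1/2}.
\]
The $n_i$ are independent binomial variables with $\lfloor k/3\rfloor$ trials and success probability at least $p$. Thus $\E(n_i+1)^{-1}\le3/(pk)$, and Jensen's inequality finishes the proof.
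\end{proof}

\subsection{Sets that a diffuse L\'evy process does not hit}

The normalization below adapts to L\'evy triplets the equation that defines $M$-estimators of scatter in robust statistics \cite{Ma}, \cite{KT}.

\begin{lemma}\label{iso}
Let $Y$ be a diffuse L\'evy process in $\R^N$ with bounded jumps, Gaussian covariance $\A_Y$ and L\'evy measure $\nu_Y$. For each $n>0$ there is an invertible matrix $T$ such that
\[
T\A_YT^\top+\int\frac{(Ty)(Ty)^\top}{1+|Ty|^2}\,\nu_Y(dy)=n\I .
\]
\end{lemma}

\begin{proof}
On the positive definite matrices, consider the differentiable function
\[
F(\Sigma)=\tr(\Sigma\A_Y)+\int\log(1+y^\top\Sigma y)\,\nu_Y(dy)-n\log\det\Sigma .
\]
Let
\[
h(r)=\min_{|\theta|=1}\Big\{r\,\theta^\top\A_Y\theta+\int\log(1+r\langle\theta,y\rangle^2)\,\nu_Y(dy)\Big\}.
\]
We claim that $h(r)/\log r\to\infty$ as $r\to\infty$. By compactness, it suffices to consider $r_k\to\infty$ with minimizers $\theta_k\to\theta$. If $\theta^\top\A_Y\theta>0$, the claim is clear. Otherwise Fatou's lemma gives
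\[
\liminf_k\frac{h(r_k)}{\log r_k}\ge\nu_Y\{y:\langle\theta,y\rangle\ne0\}=\infty .
\]

If $r$ and $r'$ are the largest and smallest eigenvalues of $\Sigma$, then
\[
F(\Sigma)\ge h(r)-n(N-1)\log r-n\log r'\ge h(r)-nN\log r .
\]
On a sublevel set of $F$, the last expression bounds $r$ from above, and the middle one then bounds $r'$ away from zero. So $F$ has a minimizer $\Sigma$. Its gradient vanishes there:
\[
\A_Y+\int\frac{yy^\top}{1+y^\top\Sigma y}\,\nu_Y(dy)=n\Sigma^{-1}.
\]
Take $T=\Sigma^{1/2}$.
\end{proof}

\begin{proposition}\label{polar}
Let $Y$ be a diffuse L\'evy process in $\R^N$, $N\ge3$, started at any point. Let $S\subset\R^N$ be semialgebraic with $\dim S\le N-3$. Almost surely, $Y_t\notin S$ and $Y_{t-}\notin S$ for all $t>0$.
\end{proposition}

\begin{proof}
Translating $S$, we may assume that $Y_0=0$. Removing the jumps of norm greater than a positive integer $q$ leaves a diffuse process, which agrees with $Y$ on any given bounded interval once $q$ is large. So we may also assume that the jumps are bounded.

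\emph{Step 1: a random walk in space and time.} Fix $n>0$ and take $T$ from Lemma \ref{iso}. The Gaussian covariance $\A'$ and the L\'evy measure $\nu'$ of the process $s\mapsto TY_{s/n}$ satisfy
\begin{equation}\label{norm}
\A'+\int\frac{yy^\top}{1+|y|^2}\,\nu'(dy)=\I,\qquad\text{and hence}\qquad\tr\A'+\int(1\wedge|y|^2)\,\nu'(dy)\le2N .
\end{equation}
Put $\Lambda=2N+1$. After enlarging the probability space, we can write the L\'evy--It\^o decomposition as
\[
TY_{s/n}=s\gamma+M_s+\sum_{k:\,\tau_k\le s}J_k ,
\]
with $\gamma\in\R^N$ and three independent ingredients. The centered L\'evy process $M$ consists of the Gaussian part and the compensated jumps of norm at most one. The times $\tau_1<\tau_2<\cdots$ form a Poisson process of rate $\Lambda$. The $J_k$ are i.i.d., with law $\nu'/\Lambda$ on $\{|y|>1\}$ and the remaining mass, which is at least $1/\Lambda$, at the origin.

Define
\[
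U_s=(s,\,TY_{s/n}-s\gamma)\in\R^{1+N},\qquad R_k=\sup_{\tau_k\le s\le\tau_{k+1}}|(s-\tau_k,\,M_s-M_{\tau_k})| .
\]
Then $(U_{\tau_k})$ is a random walk, and $R_k$ is independent of $U_{\tau_k}$. The points $U_s$ with $\tau_k\le s<\tau_{k+1}$, and the points $U_{s-}$ with $\tau_k<s\le\tau_{k+1}$, are within distance $R_k$ of $U_{\tau_k}$. By (\ref{norm}), $\E|M_s|^4\le K_N(s+s^2)$. By Doob's inequality, $\E R_k^4$ is bounded by a constant depending only on $N$.

\emph{Step 2: the walk satisfies (\ref{nondeg}) with $\delta$ depending only on $N$.} The difference of two independent steps has the law of $D=D'+D''$. Here $D'$ is the difference of two independent copies of $(\tau_1,M_{\tau_1})$, and $D''=(0,J_1-J_2)$ is independent of $D'$. Both are symmetric, and $\E|D'|^4$ is bounded in terms of $N$. For a unit vector $w=(\alpha,\theta)$, put
\[
a=\alpha^2+\E\langle\theta,M_1\rangle^2,\qquad a'=\int_{|y|>1}\frac{\langle\theta,y\rangle^2}{1+|y|^2}\,\nu'(dy).
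\]
By (\ref{norm}), $a+a'\ge1$. We have $1+|D|^2\le2(1+|D'|^2)(1+|D''|^2)$. After this substitution the cross term vanishes by symmetry, and so
\[
2\,\E\frac{\langle w,D\rangle^2}{1+|D|^2}\ge\E\frac{\langle w,D'\rangle^2}{1+|D'|^2}\;\E\frac1{1+|D''|^2}+\E\frac1{1+|D'|^2}\;\E\frac{\langle w,D''\rangle^2}{1+|D''|^2}.
\]
We bound the four expectations on the right in turn. Since
\[
\E\langle w,D'\rangle^2=2\alpha^2\Lambda^{-2}+2\Lambda^{-1}\E\langle\theta,M_1\rangle^2\ge2a\Lambda^{-2},
\]
the Cauchy--Schwarz inequality shows that the first is at least $4a^2\Lambda^{-4}/\E(|D'|^2+|D'|^4)$. The second is at least $\PP(J_1=J_2=0)\ge\Lambda^{-2}$. The third is at least $(1+\E|D'|^2)^{-1}$. Restricting to $J_2=0$, the fourth is at least $a'\Lambda^{-2}$. As $\max(a,a')\ge1/2$, the claim follows.

\emph{Step 3: conclusion.} Let $\Phi(s,y)=(s,Ty-s\gamma)$, so that $U_s=\Phi(s,Y_{s/n})$. The set $\R\times S$ has codimension at least three in $\R^{1+N}$. Fix $t_0>0$ and an integer $k_0\geq1$. If $Y_t$ or $Y_{t-}$ belongs to $S$ for some $t\ge t_0$, then either $\tau_{k_0}\ge nt_0$, or
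\[
\dist\big(U_{\tau_k},\Phi(\R\times S)\big)\le R_k\quad\text{for some }k\ge k_0 .
\]
By Markov's inequality and Lemma \ref{LO}, this has probability at most
\[
\frac{k_0}{\Lambda nt_0}+K(\R\times S,\delta)\sum_{k\ge k_0}\E(1+R_k)^3\,k^{-3/2}\le\frac{k_0}{\Lambda nt_0}+\frac{K'}{\sqrt{k_0}},
\]
where $K'$ depends only on $S$ and $N$. Let $n\to\infty$, then $k_0\to\infty$, and finally $t_0\downarrow0$.
\end{proof}

\subsection{The equation for the eigenvalues}

Choose finitely many $G_k\in\Hd$ such that $\A=\sum_k\langle G_k,\cdot\rangle G_k$. When $X_{s-}$ has simple spectrum, let $\Pi_i(s)$ be the orthogonal projection on its $i$th eigenvector, and put
\[
a_{ij}(s)=\sum_k\tr\big(\Pi_i(s)G_k\Pi_j(s)G_k\big).
\]
These numbers are nonnegative and symmetric in $i,j$.

\begin{theorem}\label{dynamics}
Let $X$ satisfy condition $\mathbf C$, with any initial matrix $X_0$.

(a) Almost surely, $X_t$ and $X_{t-}$ have simple spectrum for all $t>0$. At every jump time, their $2d$ eigenvalues are all different.

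(b) Each $\lambda_i$ is a semimartingale, and for $t\ge0$,
\begin{align}
\lambda_i(t)=\lambda_i(0)&+\int_{(0,t]}\tr\big(\Pi_i(s)\,dX_s\big)+\sum_{j\ne i}\int_0^t\frac{a_{ij}(s)}{\lambda_i(s)-\lambda_j(s)}\,ds\nonumber\\
&+\sum_{0<s\le t}\Big[\Delta\lambda_i(s)-\tr\big(\Pi_i(s)\Delta X_s\big)\Big].\label{sde}
\end{align}
The Lebesgue integrals and the series converge absolutely, almost surely.
\end{theorem}

\begin{proof}
(a) We use the dimension count of von Neumann and Wigner. A Hermitian matrix with a multiple eigenvalue is specified by a two-dimensional subspace of $\C^d$, a real eigenvalue on it, and a Hermitian operator on its orthogonal complement. The algebraic set of such matrices thus has dimension at most $4(d-2)+1+(d-2)^2=d^2-3$. It is invariant under adding multiples of $\I$, so its traceless elements form a set of codimension at least three among the traceless matrices. Apply Proposition \ref{polar} to this set and to the traceless part of $X$. The last assertion follows from Theorem \ref{main}(b).

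(b) The function $\lambda_i$ is smooth on the open set $\mathcal U$ of matrices with simple spectrum. If $A\in\mathcal U$ has spectral projections $\Pi_1,\dots,\Pi_d$, the Hadamard variation formulas read
\[
D\lambda_i(A)[H]=\tr(\Pi_iH),\qquad D^2\lambda_i(A)[H,H]=2\sum_{j\ne i}\frac{\tr(\Pi_iH\Pi_jH)}{\lambda_i(A)-\lambda_j(A)} .
\]
Fix $0<\varepsilon<t$. By (a), the set $\{X_s,X_{s-}:\varepsilon\le s\le t\}$ is almost surely a compact subset of $\mathcal U$. Exhaust $\mathcal U$ by increasing open sets $\mathcal U_n$ with compact closures in $\mathcal U$, and apply It\^o's formula to a smooth function on $\Hd$ that equals $\lambda_i$ on $\mathcal U_n$. By the local character of stochastic integrals \cite[Chapter~II]{Pr}, this gives (\ref{sde}) with $\varepsilon$ in place of $0$, on the event that the above set lies in $\mathcal U_n$. The union of these events has probability one.

It remains to let $\varepsilon\downarrow0$. The $\Pi_i$ are bounded and predictable on $(0,\infty)$, so the stochastic integrals converge. Also $\lambda_i(\varepsilon)\to\lambda_i(0)$. Add the equations for $i=1,\dots,m$. By the symmetry of $a_{ij}$, the integrand of the Lebesgue integral becomes
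\[
\sum_{i\le m<j}\frac{a_{ij}(s)}{\lambda_i(s)-\lambda_j(s)},
\]
in which every term is nonnegative. The terms of the series become nonnegative too, since $\lambda_1+\dots+\lambda_m$ is a convex function on $\Hd$ by Ky Fan's maximum principle. The integral and the series therefore increase as $\varepsilon\downarrow0$, while their sum has a finite limit. So both have finite limits.

Letting $m$ vary, we see that every $a_{ij}/|\lambda_i-\lambda_j|$ with $i\neq j$ is integrable on $(0,t]$. The series in (\ref{sde}) is the difference of the series for $m=i$ and $m=i-1$, so it converges absolutely. We can now pass to the limit in each equation.
\end{proof}

\begin{remark}
(a) If $\A$ is $\sigma^2$ times the identity, then $a_{ij}\equiv\sigma^2$, and for Hermitian Brownian motion (\ref{sde}) reduces to (\ref{dyson}). For general $\A$, the coefficients $a_{ij}$ include the contribution of the mixed second derivatives of the eigenvalues. These need not vanish, and they do not appear in the explicit formula of \cite[Theorem~15]{PR}.

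(b) Suppose that $X_0=0$ and that the law of $X$ is invariant under unitary conjugation. Then condition $\mathbf C$ is also necessary for Theorem \ref{dynamics}(a). Indeed, $W$ and $b$ are invariant, and conjugation acts irreducibly on the traceless matrices. If $\mathbf C$ fails, $W^\perp$ contains a nonzero traceless matrix, and hence all of them. Then $V\subset\R\I$, and $X_t$ is a scalar matrix until the first jump of $Z$.

(c) For real symmetric processes the collision set has codimension two, and Proposition \ref{polar} does not apply. Parts (a), (c) and (d) of Theorem \ref{main} do cover such processes.
\end{remark}

\end{document}
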